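# A short convergence proof for a descent hybrid conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the global convergence theorem for the hybrid conjugate gradient method ADHCG of Livieris, Tampakas and Pintelas. The theorem states that, with a Wolfe line search, the method either stops at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$. It assumes a bounded level set, a Lipschitz continuous gradient and scaling parameters bounded away from zero. The earlier proof rests on the Zoutendijk condition and on estimates over blocks of consecutive iterations. We replace both by a one-step inequality for a scalar potential. The same inequality shows that, for a continuously differentiable function with a bounded level set, the Lipschitz assumption can be removed, and that the truncated Oren–Spedicato scaling needs no lower bound.

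**Keywords** Unconstrained optimization · Hybrid conjugate gradient method · Wolfe conditions · Potential function · Global convergence

## 1 Introduction

Let $f:\mathbb{R}^n\to\mathbb{R}$ be continuously differentiable, with gradient $g$. Nonlinear conjugate gradient methods approach the problem

$$\min_{x\in\mathbb{R}^n} f(x) \tag{1.1}$$

through the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,\dots, \tag{1.2}$$

in which a line search supplies $\alpha_k>0$. We write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and $\|\cdot\|$ is the Euclidean norm. The classical directions are

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k. \tag{1.3}$$

Two standard update parameters are those of Dai and Yuan [4] and of Hestenes and Stiefel [7]:

$$\beta_k^{\rm DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k},\qquad \beta_k^{\rm HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}.$$

Convex combinations of these parameters were studied by Andrei [1] and by Babaie-Kafaki and Ghanbari [2], among others. Livieris, Tampakas and Pintelas [9] derived the weight of the combination from the self-scaling memoryless BFGS update and called the resulting method ADHCG. Their main result [9, Theorem 4.1] is its global convergence under the Wolfe conditions, for a bounded level set, a Lipschitz continuous gradient and scaling parameters confined to a compact interval of positive numbers.

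Parameters with numerator $g_{k+1}^Ty_k$ are delicate to analyze, as the counterexamples of Powell [12] show. The standard argument for their nonnegative versions is due to Gilbert and Nocedal [5]. It assumes that the gradients stay away from zero and has four stages:

1. The Zoutendijk condition gives $\sum\|d_k\|^{-2}<\infty$.
2. The changes in the normalized directions are shown to be square summable.
3. The length of the path is bounded over blocks of a suitably chosen number of iterations.
4. The recurrence for $\|d_k\|^2$ is unrolled and the resulting products are estimated block by block. This gives at most linear growth, which contradicts the first stage.

Hager and Zhang [6, Theorem 3.2] streamlined the last two stages by means of the arithmetic–geometric mean inequality. Theirs is the shortest version known to us, and it is the one followed in [9]. The block argument is still in use; see, for instance, [10]. Shorter proofs exist for line searches that force $s_k\to0$, as in [13], but the Wolfe conditions do not directly provide this property.

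Here we prove the theorem of [9] by examining a single step of the quantity

$$\Phi_k=\ln\|d_k\|-C\,\frac{x_k^Td_k}{\|d_k\|},$$

where $C$ is a constant. If the gradients stay away from zero, then $\|d_k\|\to\infty$, and so $\Phi_k\to\infty$ because the iterates are bounded. Yet $\Phi_k$ decreases as soon as the directions are long. No series, blocks or products are needed, and no earlier convergence result is invoked.

Several ingredients are not new. The geometric observation that long directions turn slowly, and that this limits the steps inside a bounded set, belongs to Gilbert and Nocedal [5], as does inequality (3.7) below. Parts (b) and (c) of Lemma 3.1 correspond to estimates in [9], and we prove them again. A potential containing a logarithm, handled through $\ln t\le t-1$, is familiar from the analysis of BFGS by Byrd and Nocedal [3]. Our contribution is the potential $\Phi_k$ and its one-step inequality, which we have not found in the literature.

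Section 2 describes the method, and Section 3 contains the whole proof. Section 4, which that proof does not use, weakens the assumptions. Section 5 concludes.

## 2 The descent hybrid conjugate gradient method

The update parameter of ADHCG is

$$\beta_k=\lambda_k\beta_k^{\rm DY}+(1-\lambda_k)\max\{\beta_k^{\rm HS},0\}. \tag{2.1}$$

The weight $\lambda_k$ is the projection onto $[0,1]$ of

$$\lambda_k^*=\frac{s_k^Tg_k}{\|g_k\|^2}\left[\frac{s_k^Ty_k}{\|s_k\|^2}-\frac1{\theta_k}\frac{\|y_k\|^2}{s_k^Ty_k}-1\right]+\left(\frac1{\theta_k}-1\right)\frac{y_k^Tg_k}{\|g_k\|^2}, \tag{2.2}$$

where $\theta_k>0$ is the scaling parameter of the memoryless BFGS update. The directions have the form introduced in [14]:

$$d_0=-g_0,\qquad d_{k+1}=-\left(1+\beta_k\frac{g_{k+1}^Td_k}{\|g_{k+1}\|^2}\right)g_{k+1}+\beta_kd_k. \tag{2.3}$$

(The square in the denominator is missing from formula (3.4) of [9]. This is a misprint, since the analysis there uses (2.3).)

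**Algorithm 1** (ADHCG [9])

- **Step 1:** Choose $x_0\in\mathbb{R}^n$ and $0<\sigma_1<\sigma_2<1$, and put $k=0$.
- **Step 2:** Stop if $g_k=0$.
- **Step 3:** Form $d_k$ from (2.1)–(2.3).
- **Step 4:** Find $\alpha_k>0$ satisfying the Wolfe conditions
$$f(x_k+\alpha_kd_k)-f(x_k)\le\sigma_1\alpha_kg_k^Td_k,\qquad g(x_k+\alpha_kd_k)^Td_k\ge\sigma_2g_k^Td_k.$$
- **Step 5:** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 2.

Taking the inner product of (2.3) with $g_{k+1}$ shows that, for every $k$,

$$g_k^Td_k=-\|g_k\|^2,\qquad\text{and hence}\qquad \|d_k\|\ge\|g_k\|. \tag{2.4}$$

The Wolfe conditions therefore read

$$\sigma_1\alpha_k\|g_k\|^2\le f(x_k)-f(x_{k+1}),\qquad d_k^Ty_k\ge(1-\sigma_2)\|g_k\|^2. \tag{2.5}$$

In particular, $d_k^Ty_k>0$, so $\beta_k$ is well defined and nonnegative.

## 3 Convergence analysis

We work under the hypotheses of [9], except that the upper bound on $\theta_k$ imposed there is not needed.

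**Assumption 1** There is $B>0$ such that $\|x\|\le B$ on the level set $\mathscr L=\{x: f(x)\le f(x_0)\}$.

**Assumption 2** There is $L>0$ such that $\|g(x)-g(z)\|\le L\|x-z\|$ for all $x,z$ in a neighborhood of $\mathscr L$.

**Assumption 3** There is $\theta_{\min}>0$ such that $\theta_k\ge\theta_{\min}$ for all $k$.

By (2.5), the values $f(x_k)$ decrease, so the iterates lie in the compact set $\mathscr L$. Consequently $\{f(x_k)\}$ converges, and there is $M>0$ with $\|g_k\|\le M$ and $\|y_k\|\le 2M$ for all $k$.

The first lemma collects what we need to know about the method.

**Lemma 3.1** *Under Assumptions 1–3, let Algorithm 1 generate an infinite sequence with $\|g_k\|\ge\mu>0$ for all $k$. Then there are constants $C,D>0$ such that*

- *(a) $\|d_k\|\to\infty$;*
- *(b) $0\le\beta_k\le C\|s_k\|$ for all $k$;*
- *(c) $\|d_{k+1}-\beta_kd_k\|\le D$ for all $k$.*

*Proof* Put $c=(1-\sigma_2)\mu^2$, so that $d_k^Ty_k\ge c$ by (2.5).

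(a) The first inequality in (2.5) gives $\alpha_k\to0$. Since $c\le d_k^Ty_k\le L\alpha_k\|d_k\|^2$, it follows that $\|d_k\|\to\infty$.

(b) By (2.4), we have $s_k^Tg_k/\|g_k\|^2=-\alpha_k$ and $\alpha_k\le\|s_k\|/\mu$. Thus (2.2) becomes

$$\lambda_k^*=\alpha_k-\alpha_k\frac{s_k^Ty_k}{\|s_k\|^2}+\frac{\|y_k\|^2}{\theta_k\,d_k^Ty_k}+\left(\frac1{\theta_k}-1\right)\frac{y_k^Tg_k}{\|g_k\|^2}.$$

The second term is negative and $\lambda_k\le\max\{\lambda_k^*,0\}$, so

$$\lambda_k\le\frac{\|s_k\|+\|y_k\|}{\mu}+\left(\frac{2M}{c}+\frac1\mu\right)\frac{\|y_k\|}{\theta_k}. \tag{3.1}$$

By (2.1),

$$\beta_k\,d_k^Ty_k=\lambda_k\|g_{k+1}\|^2+(1-\lambda_k)\max\{g_{k+1}^Ty_k,0\}, \tag{3.2}$$

whence $0\le c\beta_k\le M^2\lambda_k+M\|y_k\|$. Inserting (3.1), we obtain

$$0\le\beta_k\le K\left(\|s_k\|+\|y_k\|+\frac{\|y_k\|}{\theta_k}\right), \tag{3.3}$$

where $K>0$ depends only on $M$, $\mu$ and $\sigma_2$. Assumptions 2 and 3 now give (b) with $C=K(1+L+L/\theta_{\min})$.

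(c) By (2.4) and (2.5), the number $g_{k+1}^Td_k=d_k^Ty_k-\|g_k\|^2$ is a difference of two numbers in $[0,\,d_k^Ty_k/(1-\sigma_2)]$. Also, the right-hand side of (3.2) is at most $2M\|g_{k+1}\|$. Hence $\beta_k|g_{k+1}^Td_k|\le 2M\|g_{k+1}\|/(1-\sigma_2)$, and (2.3) yields

$$\|d_{k+1}-\beta_kd_k\|\le\|g_{k+1}\|+\frac{\beta_k|g_{k+1}^Td_k|}{\|g_{k+1}\|}\le M+\frac{2M}{1-\sigma_2}=:D. \tag{3.4}$$

□

The second lemma shows that these three properties are incompatible with bounded iterates. It makes no reference to $f$. We allow an extra term $\tfrac12$ in the bound on $\beta_k$, which costs nothing and is used in Section 4.

**Lemma 3.2** *Let $x_{k+1}=x_k+s_k$, where $s_k=\alpha_kd_k$, $\alpha_k>0$ and $d_k\ne0$. Let $B,C,D>0$ be constants and $\beta_k$ real numbers such that, for all $k$,*

$$\|x_k\|\le B,\qquad 0\le\beta_k\le\tfrac12+C\|s_k\|,\qquad \|d_{k+1}-\beta_kd_k\|\le D. \tag{3.5}$$

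*Then $\|d_k\|$ does not tend to infinity.*

*Proof* Put $u_k=d_k/\|d_k\|$ and $\Phi_k=\ln\|d_k\|-Cx_k^Tu_k$. Since $\beta_k\ge0$, the triangle inequality gives $\big|\,\|d_{k+1}\|-\beta_k\|d_k\|\,\big|\le D$. Using $\ln t\le t-1$, we get

$$\ln\frac{\|d_{k+1}\|}{\|d_k\|}\le\beta_k+\frac{D}{\|d_k\|}-1\le C\|s_k\|-\frac12+\frac{D}{\|d_k\|}. \tag{3.6}$$

Next, both terms on the right of the identity

$$\|d_{k+1}\|(u_{k+1}-u_k)=(d_{k+1}-\beta_kd_k)+\big(\beta_k\|d_k\|-\|d_{k+1}\|\big)u_k$$

have norm at most $D$, so

$$\|u_{k+1}-u_k\|\le\frac{2D}{\|d_{k+1}\|}. \tag{3.7}$$

As $s_k^Tu_k=\|s_k\|$, it follows that

$$x_{k+1}^Tu_{k+1}-x_k^Tu_k=\|s_k\|+x_{k+1}^T(u_{k+1}-u_k)\ge\|s_k\|-\frac{2BD}{\|d_{k+1}\|}. \tag{3.8}$$

When we subtract $C$ times (3.8) from (3.6), the step length cancels:

$$\Phi_{k+1}-\Phi_k\le-\frac12+\frac{D}{\|d_k\|}+\frac{2BCD}{\|d_{k+1}\|}. \tag{3.9}$$

If $\|d_k\|\to\infty$, then $\Phi_k$ is eventually decreasing by (3.9), whereas $\Phi_k\ge\ln\|d_k\|-BC\to\infty$. This is impossible. □

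The main theorem of [9] now follows.

**Theorem 3.1** *Under Assumptions 1–3, Algorithm 1 either stops at a stationary point or generates an infinite sequence with*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{3.10}$$

*Proof* If the algorithm does not stop, then every $g_k$ is nonzero. If moreover (3.10) fails, there is $\mu>0$ with $\|g_k\|\ge\mu$ for all $k$. Assumption 1 and parts (b) and (c) of Lemma 3.1 then give (3.5), so Lemma 3.2 contradicts part (a). □

## 4 Convergence under weaker assumptions

Because the proof avoids the Zoutendijk condition, uniform continuity of $g$ on $\mathscr L$ can replace Lipschitz continuity, and it is automatic by compactness. Convergence without a Lipschitz gradient was obtained for a different conjugate gradient method in [8].

We can also remove Assumption 3 for the truncated Oren–Spedicato scaling [11],

$$\theta_k=\min\left\{\frac{\|y_k\|^2}{s_k^Ty_k},\,1\right\}, \tag{4.1}$$

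which defines the variant $\mathrm{ADHCG}_2$ tested in [9].

**Theorem 4.1** *Let $f$ be continuously differentiable and let Assumption 1 hold. If either Assumption 3 holds or $\theta_k$ is given by (4.1), then Algorithm 1 stops at a stationary point or satisfies (3.10).*

*Proof* Otherwise the sequence is infinite and $\|g_k\|\ge\mu>0$ for all $k$. The relations $\alpha_k\to0$, $d_k^Ty_k\ge c$, (3.3) and (3.4) were derived without Assumptions 2 and 3, so they remain valid.

If $\{d_k\}$ had a bounded subsequence, then along it we would have $s_k\to0$, and hence $y_k\to0$ by uniform continuity. This contradicts $d_k^Ty_k\ge c$. Thus $\|d_k\|\to\infty$.

Under Assumption 3 we have $\|y_k\|/\theta_k\le\|y_k\|/\theta_{\min}$. Under (4.1), the Cauchy–Schwarz inequality gives $\|y_k\|/\theta_k\le\max\{\|s_k\|,\|y_k\|\}$. In both cases, (3.3) yields

$$\beta_k\le K'(\|s_k\|+\|y_k\|)$$

for some constant $K'>0$. By uniform continuity, there is $\delta>0$ such that $\|y_k\|\le1/(2K')$ whenever $\|s_k\|\le\delta$. For all other $k$ we have $\|y_k\|\le2M\le 2M\|s_k\|/\delta$. Therefore

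$$0\le\beta_k\le\tfrac12+K'(1+2M/\delta)\|s_k\|\qquad\text{for all }k.$$

So (3.5) holds, and Lemma 3.2 contradicts $\|d_k\|\to\infty$. □

*Remark 4.1* Lemma 3.2 also gives the convergence theorem of Gilbert and Nocedal [5] for Wolfe steps. Consider (1.2)–(1.3) under Assumptions 1 and 2, with $\beta_k\ge0$ and $g_k^Td_k\le-\gamma\|g_k\|^2$ for some $\gamma>0$. Their Property (∗) requires that, if $\|g_k\|\ge\mu>0$ for all $k$, there are $b>1$ and $\delta>0$ such that $\beta_k\le b$ always and $\beta_k\le1/(2b)$ whenever $\|s_k\|\le\delta$. In that case (3.5) holds with $C=b/\delta$ and $D=M$. The proof of Lemma 3.1(a), with $\gamma\mu^2$ in place of $\mu^2$, shows that $\|d_k\|\to\infty$. This contradicts Lemma 3.2.

## 5 Conclusions

Under the assumptions of [9], the global convergence of ADHCG follows from three elementary estimates and the one-step inequality (3.9). That inequality replaces the summability and block arguments of [5, 6, 9]. It also shows that continuous differentiability and a bounded level set suffice, provided the scaling parameters are bounded away from zero or given by (4.1).

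Boundedness of the iterates is used directly in Lemma 3.2, and the conclusion concerns the lower limit of the gradient norms, as in [9]. We have not determined whether Assumption 3 can also be removed for the other scaling tested there, $\theta_k=\min\{s_k^Ty_k/\|s_k\|^2,1\}$.
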